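# Continuous Covariates Act as Latent Variables: The Limit of Honest Inference on Probabilities of Causation without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the probabilities of causation are derived from a causal diagram as if the joint distribution were known. This paper determines how much of that information a sample can support when some measured variables are continuous and no smoothness bound or parametric form is assumed. The diagram is any acyclic graph with latent variables. The exposure, the outcome and the interventions are discrete. Call a confidence set honest if its coverage holds for every model of the diagram in which the continuous variables have densities. We show that, at every sample size, this is equivalent to honesty under a second diagram, in which each continuous variable is latent and only a childless proxy of it is measured. The sharp bounds of the second diagram are exactly the narrowest limit of honest confidence sets, and stratification attains them.

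We compute this limit for a class of diagrams in which it equals the stratified bounds of Kuroki and Cai. We also compute it under ignorability and overlap, where it equals a sensitivity bound for unmeasured confounding. Finally, among models whose conditional densities lie between 1/2 and 2, observational data give honest intervals for a causal effect that shrink in every model if and only if the effect is identifiable with all continuous variables hidden.

## 1 Introduction

Courts and health agencies often need to know whether an exposure was responsible for an outcome that has already occurred. The probability of necessity ($PN$) and the probability of necessity and sufficiency ($PNS$) make this question precise. They are rarely identified, and Tian and Pearl (2000) gave sharp bounds for them.

Kuroki and Cai (2006) narrowed these bounds by stratifying on a covariate. They considered confounders, prognostic factors, intermediate variables, instruments and colliders, and they identified $PN$ and $PNS$ under ignorability and "no-prevention". Later authors used the causal diagram to narrow the bounds further (Dawid, Humphreys and Musio, 2019; Mueller, Li and Pearl, 2021; Xie and Li, 2026; Shu, Lei and Li, 2026).

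With a few strata, such formulas can be estimated from a contingency table. With covariates such as age or a biomarker, no two subjects share a stratum. Ji, Lei and Spector (2023) obtain valid covariate-assisted bounds in randomized experiments, but need conditions on nuisance estimates in observational studies. Some such condition is unavoidable. Robins and Ritov (1997) showed that adjustment for a continuous confounder is not uniformly consistent when the propensity score is unknown (see also Aronow et al., 2021). Shah and Peters (2020) showed that conditional independence given a continuous variable cannot be tested. Maclaren and Nicholson (2019) and Bertanha and Moreira (2020) relate such failures to discontinuity of the target. These works establish impossibility. To our knowledge, none of them determines what remains possible in a general diagram.

The aim of this paper is to determine this exactly, for discrete exposures and outcomes and without smoothness assumptions. The main idea is that the fine digits of a continuous variable can carry a message that its children can read and the analyst cannot. The variable therefore behaves as a latent variable with a measured proxy (Theorem 1). A compactness theorem shows that nothing else is lost, and that stratification recovers all that remains (Theorem 2). Questions about honest inference thus become identification questions in a modified diagram, where existing graphical methods apply.

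Section 2 fixes the setting. Section 3 states the two general theorems, evaluates the limit in several cases, and gives a complete graphical criterion for causal effects. Section 4 returns to the breast cancer data of Kuroki and Cai, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary

Let $G$ be a finite directed acyclic graph with three kinds of nodes:

- *Discrete* nodes are measured and take finitely many values, at least two.
- *Continuous* nodes are measured and take values in a unit cube of any dimension.
- *Latent* nodes are not measured.

Continuous and latent nodes are together called *non-discrete*. The exposure $X\in\{x,x'\}$ and the outcome $Y\in\{y,y'\}$ are discrete. We say that $U$ *reaches* $V$ if there is a directed path from $U$ to $V$ with no discrete interior node.

A *model* of $G$ consists of measurable equations $V=f_V(pa(V),\epsilon_V)$ with independent errors. Errors and latent nodes take values in standard Borel spaces. A model is *regular* if every continuous node has a conditional density given its parents.

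Fix a finite set $\Omega$ of *worlds*. Each world is an intervention on some, possibly none, of the discrete nodes. Let $Z$ list the values of the discrete nodes in all these worlds. For the probabilities of causation, the worlds are no intervention, $do(x)$ and $do(x')$, and $Z$ includes $(X,Y_x,Y_{x'})$.

We allow two background assumptions, which all models are understood to satisfy. Either may be vacuous.

**(A1)** The law of $Z$ lies in a given closed set $\mathcal Z$. An example is no-prevention, $P(y'_x,y_{x'})=0$.

**(A2)** Overlap: $\eta\le P(x|pa(X))\le1-\eta$ for a given $\eta\in[0,1/2)$. If $\eta>0$, we require that no world intervenes on a proper ancestor of $X$.

The target $\theta$ is any continuous real function on $\mathcal Z$. Examples are $P(y_x)$ and

$$PNS=P(y_x,y'_{x'}),\qquad PN=P(y'_{x'}|x,y).$$

For $PN$, we include in (A1) an arbitrarily small positive lower bound on $P(x,y)$.

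Studies are conducted in some of the worlds. The study in world $\omega$ records all measured nodes for $n_\omega$ subjects. Subjects are independent, and $n=\sum_\omega n_\omega$. We write $\mathbf P$ for the list of laws of one record, one law for each study. We say that $\mathbf P$ *has densities* if the continuous part of each record has a joint density. This holds in every regular model.

A confidence set $\hat C$ is *honest* for a class of models if it contains $\theta(M)$ with probability at least $1-\alpha$ under every model $M$ in the class. When no class is named, we mean the regular models of $G$.

## 3 Honest bounds based on stratification

### 3.1 Formulation

The *proxy diagram* $G^*$ is obtained from $G$ as follows. Every continuous node $V$ keeps its arrows but becomes latent. A new measured node $V^\circ$ is added, with values in the same cube, with $V$ as its only parent, and with no children. Records contain $V^\circ$ in place of $V$.

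For example, the confounding path $X\leftarrow S\to Y$ stays in the diagram, but $S$ is now hidden and only its child $S^\circ$ is seen. Every model of $G$ is a model of $G^*$, by taking $V^\circ=V$. The converse is far from true, yet no sample can tell the two classes apart.

**Theorem 1.** *Let $M^*$ be a model of $G^*$ whose record laws have densities. For any sample sizes and any $\delta>0$, there are finitely many regular models of $G$ with the following properties.*

*(i) Each has exactly the same law of $Z$ as $M^*$.*

*(ii) The average of their laws for the whole data set is within $\delta$, in total variation, of the law under $M^*$.*

*Consequently, a confidence set is honest for the regular models of $G$ if and only if it is honest for the models of $G^*$ whose record laws have densities.*

Since this holds at each sample size, it also applies to uniform asymptotic coverage.

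Let $\Theta^*(\mathbf P)$ be the sharp identified set in the proxy diagram:

$$\Theta^*(\mathbf P)=\{\theta(M):\ M\text{ is a model of }G^*\text{ with record laws }\mathbf P\}.$$

To estimate it, divide each cube into cells of side $1/m$. Each study then gives a contingency table, with $K$ entries, say. *Accept* a model of $G^*$ if, in every study, its table of probabilities is within

$$r_\omega=\sqrt{\frac{2\{K\log2+\log(|\Omega|n_\omega/\alpha)\}}{n_\omega}}\tag{1}$$

of the observed proportions in $\ell_1$ distance. Let $\hat C_{\rm str}$ be the set of values of $\theta$ over the accepted models.

**Theorem 2.** *The set $\Theta^*(\mathbf P)$ is compact, and the following hold.*

*(i) If $\mathbf P$ has densities, then at all sample sizes every honest confidence set contains each given point of $\Theta^*(\mathbf P)$ with probability at least $1-\alpha$ under $\mathbf P$. An honest interval contains all of $\Theta^*(\mathbf P)$ with probability at least $1-2\alpha$.*

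*(ii) $\hat C_{\rm str}$ is honest for all models of $G^*$.*

*(iii) Suppose that $m\to\infty$ and $K/n_\omega\to0$ in every study. For every $\mathbf P$ and $\delta>0$, with probability tending to one, $\hat C_{\rm str}$ contains $\Theta^*(\mathbf P)$ and lies in its $\delta$-neighborhood.*

We call $\Theta^*(\mathbf P)$ the *honest limit*.

The two theorems also give all testable implications of a diagram. Let $\mathbf P$ have densities. If some model of $G^*$ produces $\mathbf P$, then no level-$\alpha$ test of $G$ has power above $\alpha$ against it. Otherwise $\Theta^*(\mathbf P)$ is empty, and the test that rejects when $\hat C_{\rm str}$ is empty has level $\alpha$ and power tending to one.

### 3.2 Properties of the honest limit

Suppose that an observational study and both experimental arms are available. For covariates $S$ unaffected by $X$, these studies determine $p_1=P(y_x|S,X)$ and $p_0=P(y_{x'}|S,X)$. The bounds of Kuroki and Cai (2006, equations (8) and (9)) can be written as

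$$E\max\{0,p_1-p_0\}\le PNS\le E\min\{p_1,1-p_0\}.\tag{2}$$

For $PN$, insert the factor $1(X=x)/P(x,y)$ in both expectations. These bounds use nothing about the diagram except that $X$ does not affect $S$. In the following class of diagrams, nothing more can be used.

**Theorem 3.** *Assume that:*

- *$X$ and $Y$ are the only discrete nodes, and $Y$ is a childless descendant of $X$;*
- *some non-discrete node $U$ reaches every other measured node, where $X$ is exempt if it has no parents;*
- *all three studies are available, $\eta=0$, and (A1) restricts at most $P(x,y)$.*

*Then, for the record laws of any model of $G$, the honest limits for $PNS$ and $PN$ are the stratified bounds (2), with $S$ the set of continuous non-descendants of $X$.*

For a chain $X\to S_1\to\cdots\to S_k\to Y$ of continuous mediators, take $U=S_1$. The set $S$ is empty, so the honest limit is the Tian–Pearl interval. This contrasts with binary mediators, which can narrow that interval (Dawid et al., 2019).

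Continuous mediators in parallel behave differently. Let $G$ consist of $X\to S_1\to Y$ and $X\to S_2\to Y$, and let $Y=y$ exactly when both mediators exceed $1/2$. Suppose they do so with probabilities $(0.9,0.1)$ under $x$ and $(0.1,0.9)$ under $x'$. Then $P(y_x)=P(y_{x'})=0.09$, and the Tian–Pearl lower bound is zero. In $G^*$, the potential values of $S_1^\circ$ remain independent of those of $S_2^\circ$. Hence $P(y_x,y_{x'})\le0.01$, and $PN\ge8/9$ throughout the honest limit.

Two other roles are unaffected by the passage to $G^*$. A childless continuous node, such as the collider of an M-structure, can be identified with its proxy. For a parentless instrument whose only child is $X$, the hidden value can be drawn given the proxy inside the equation for $X$.

### 3.3 Ignorability and "no-prevention"

Now let $G$ be $S\to X$, $S\to Y$, $X\to Y$, with only an observational study. Treatment assignment is ignorable given $S$. Under no-prevention, Kuroki and Cai identify $PN$ by adjustment for $S$. Write

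$$a=P(x,y|S),\quad b=P(x,y'|S),\quad c=P(x',y|S),\quad d=P(x',y'|S).$$

**Theorem 4.** *In this diagram let $S$ be continuous, let $\eta>0$, and put $\Lambda=(1-\eta)/\eta$. For the record law of any model, the honest limit is*

$$\frac{E\max\{0,\ a-\Lambda c,\ d/\Lambda-b\}}{P(x,y)}\le PN\le\frac{E\min\{a,\ a+b-c/\Lambda,\ \Lambda d\}}{P(x,y)}\tag{3}$$

*when (A1) restricts only $P(x,y)$. If no-prevention is added, the lower bound is unchanged and the numerator of the upper bound becomes $E\min\{a-c/\Lambda,\ \Lambda d-b\}$.*

The proof shows that these are the sharp bounds when ignorability is dropped and one assumes only

$$\eta\le P(x|S,Y_x,Y_{x'})\le1-\eta.\tag{4}$$

This is a sensitivity model of the kind studied by Tan (2006) and Masten and Poirier (2018). For honest inference, ignorability given a continuous covariate is worth exactly as much as (4).

### 3.4 Identification from the discrete variables

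For a general diagram, let $w$ be the largest value of $\theta(M)-\theta(M')$ over pairs of models that give the *discrete* nodes the same law in every study.

**Corollary 1.** *The minimax mean absolute error for $\theta$ over regular models is at least $w/2$ at all sample sizes, and tends to $w/2$ as all $n_\omega\to\infty$. In particular, $\theta$ has a uniformly consistent estimator if and only if it is identified with all continuous nodes hidden.*

For causal effects we can say more. The failure occurs at a single fixed population, and it is not caused by small conditional probabilities.

Let $G_D$ be the latent projection of $G$ on the discrete nodes. It has $V\to W$ if $V$ reaches $W$, and $V\leftrightarrow W$ if some non-discrete node reaches both. A *district* is a component connected by bidirected edges. A *hedge* is a pair of node sets $F'\subsetneq F$ such that:

- $F'$ is a district of the subgraph induced by the ancestors of $Y$ in $G_D-X$, with $Y$ included;
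- $F$ is connected by bidirected edges within $F$;
- every node of $F$ has a directed path within $F$ to $F'$.

We use the following known fact (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The effect $P(y_x)$ is identifiable in $G_D$ exactly when there is no hedge. In that case it is obtained from any strictly positive table of the discrete nodes by sums, products and quotients.

Let $\mathcal B$ be the class of models of $G$ in which every node has a conditional density between $1/2$ and $2$ with respect to the uniform law on its state space. The latent nodes may have any finite state spaces.

**Theorem 5.** *Let $\theta=P(y_x)$, let only an observational study be available, and let (A1) and (A2) be vacuous.*

*(i) If $G_D$ has no hedge, there are intervals of length $O(n^{-1/2})$ that are honest for $\mathcal B$ and use only the discrete nodes.*

*(ii) If $G_D$ has a hedge, there are $M_0\in\mathcal B$ and $\delta_0>0$ such that, for every $n$, every interval honest for $\mathcal B$ has length at least $\delta_0$ with probability at least $1-2\alpha$ under $M_0$.*

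Thus the front-door diagram with a continuous mediator admits no honest intervals that shrink in every model. On the other hand, suppose that a measured continuous variable confounds $X$ and $Y$, and that a discrete mediator satisfies the front-door conditions. Then the front-door formula gives root-$n$ honest intervals, which ignorability alone could not provide.

## 4 Example

Kuroki and Cai analyze receptor level ($X$), death ($y$) and stage for 192 breast cancer patients. Their counts are in Table 1.

Table 1: Counts by stage (Kuroki and Cai, 2006)

| Stage | $(x,y)$ | $(x,y')$ | $(x',y)$ | $(x',y')$ |
|---|---|---|---|---|
| 1 | 5 | 50 | 2 | 10 |
| 2 | 17 | 57 | 9 | 13 |
| 3 | 9 | 6 | 12 | 2 |

Assuming ignorability given stage, they narrow the bounds on $PN$ from $(0,1)$ to $(0,0.778)$.

Take these proportions as the population law. Suppose that the analyst assumes ignorability only given a continuous score that refines stage, and that in truth the score carries no further information. The identification formulas give the same bounds as before.

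The honest limit is different. Stage 1 forces $\Lambda\ge55/12$. For every such $\Lambda$, the maximum in (3) equals $0$ and the minimum equals $a$ in all three stages. The closest case is stage 3, where $2\Lambda\ge55/6>9$. The honest limit is therefore $[0,1]$ for every overlap constant compatible with the table.

Literal continuity is not needed. Lemma 1 in the Appendix also applies to a covariate with many levels. Here its hidden state is $(Y_x,Y_{x'})$, so $h=4$, and with $t=2^{21}$ its error is below $0.01$ at $n=192$. Suppose, then, that the adjustment set consists of stage and 23 binary covariates that are in truth independent fair coins. Every honest interval contains any given point of $[0,1]$ with probability at least $1-\alpha-0.01$.

## 5 Conclusion

For discrete exposures and outcomes, and without smoothness assumptions, a causal diagram supports exactly the honest inferences that follow from its proxy diagram. Stratification attains this limit in every diagram. In the diagrams of Theorem 3, the original stratified bounds are already the best possible.

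These results do not rule out pointwise consistent estimators, or honest inference under a known smoothness bound or parametric model. They identify the part of a conclusion that must come from such additional assumptions, namely any narrowing beyond $\Theta^*(\mathbf P)$. We have not addressed the rate of convergence in Theorem 2 or the efficient computation of $\hat C_{\rm str}$.

## Appendix

We first deal with (A2). If $\eta>0$, the parents of $X$ have the same values in all worlds. Replacing the equation for $X$ by another with the same conditional law therefore changes neither the law of $Z$ nor the record laws. So we may assume that $X$ is computed by an unrestricted equation and then overwritten by $x$ or $x'$, with probability $\eta$ each, according to an independent three-valued variable $\zeta$. The proofs of Theorems 1 and 2 leave $\zeta$ untouched, and so preserve (A2).

### Proof of Theorem 1

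Call a model of $G^*$ *finite* if it has the following form.

- Each cube is divided into finitely many cells of equal volume.
- Each formerly continuous node has a state $(J_V,H_V)$, where $J_V$ is a cell and $H_V\in\mathbb Z_{h_V}$.
- The proxy $V^\circ$ is drawn uniformly from $J_V$, using its own error.
- All other latent nodes take finitely many values.

The next lemma uses a one-time pad. Random fine-scale perturbations go back to Robins and Ritov (1997), and hiding a variable in trailing digits is the device of Shah and Peters (2020). Barber (2020) uses a similar collision bound.

**Lemma 1.** *Let $M^*$ be finite, let $G$ have $q$ continuous nodes, and let $t\ge1$ be an integer. There is a finite family of regular models $M_\sigma$ of $G$, each with the same law of $Z$ as $M^*$, whose average data law is within $qn(n-1)/(2t)$ of that of $M^*$. Any upper and lower bounds on the conditional densities of the nodes of $G$ in $M^*$, relative to uniform laws on their states, also hold in $M_\sigma$.*

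*Proof.* Divide each cell of $V$ into $th_V$ boxes of equal volume, labelled $(i,z)\in\{1,\dots,t\}\times\mathbb Z_{h_V}$. A *key* $\sigma$ assigns an element $\sigma_V(i)\in\mathbb Z_{h_V}$ to each $V$ and $i$. Under this key, a point in box $(i,z)$ of cell $j$ *decodes* to the state $(j,\,z-\sigma_V(i))$.

In $M_\sigma$, each node decodes its continuous parents and applies its equation from $M^*$. A continuous node obtains a state $(J_V,H_V)$ in this way. Using its own error, it then draws a uniform tag $I_V$ and outputs a uniform point of box $(I_V,\,H_V+\sigma_V(I_V))$ in cell $J_V$.

Decoding is exact. By induction along $G$, the states in all worlds are those of $M^*$, so $Z$ has the same law. The conditional density of $V$ at a point equals the conditional probability of the decoded state times the number of states. This gives regularity and the last assertion.

Now draw the key uniformly. Condition on all states and tags of the $n$ subjects, and suppose that their tags are distinct at each node. The values $H_V+\sigma_V(I_V)$ then use distinct key entries, so they are independent and uniform.

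Under $M^*$, the box label $(i,z)$ of each proxy is also uniform and independent of the states. Thus the two experiments have the same law of states and tags, and the same conditional data law when the tags are distinct. The probability of a repeated tag is at most $qn(n-1)/(2t)$. ∎

The position of a point within its box plays no role. The lemma therefore also holds for a discrete covariate whose levels are the boxes, as used in Section 4.

To prove the theorem, choose cells so small that each record law of $M^*$ is within $\delta/(2n)$ of its histogram. This is possible because the laws have densities.

Let $Q$ be the joint law of $Z$ and the cells of all proxies in all worlds. It is a vector of finite dimension. We reduce the errors to finite supports by the argument of Rosset, Gisin and Wolfe (2018). For any one error $\epsilon$, we have $Q=E\,\Phi(\epsilon)$, where $\Phi$ is the conditional law given that error. The mean of a bounded random vector lies in the convex hull of its range. Hence $\epsilon$ can be given finite support without changing $Q$. Do this for each error in turn.

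Every latent node now takes finitely many values. For each formerly continuous $V$, let $H_V$ be its value and $J_V$ the cell of its proxy, and merge the proxy's error into that of $V$. Redraw the proxy uniformly in $J_V$.

The result is a finite model with the original law of $Z$, whose record laws are the histograms. Its data law is within $\delta/2$ of the original one. Lemma 1 with large $t$ gives (i) and (ii).

An honest set covers the common value $\theta(M^*)$ with probability at least $1-\alpha$ under every $M_\sigma$. It therefore does so with probability at least $1-\alpha-\delta$ under $M^*$. Let $\delta\to0$. The converse holds because regular models of $G$ are models of $G^*$ with densities. ∎

### Proof of Theorem 2

We must show that a value of $\theta$ compatible with every finite stratification comes from a single model of $G^*$.

**Lemma 2.** *Every sequence of models of $G^*$ has a subsequence along which the law of $Z$ and the record laws converge weakly to those of a model of $G^*$.*

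The proof uses the Aldous–Hoover theorem (Kallenberg, 2005, Corollary 7.23), in the following form. Let $\mathcal U$ be finite. Let $(R_i)_{i\in\mathbb N^{\mathcal U}}$ be an array with values in a standard Borel space, whose law is invariant under separate permutations of each index. Then, in law,

$$R_i=\Psi\big((\xi^I_{i_I})_{I\subseteq\mathcal U}\big)\tag{5}$$

for a measurable $\Psi$ and independent uniform variables $\xi$. Here $i_I$ is the restriction of $i$ to $I$.

Step 1 below follows Evans (2016). The array in Step 2 is an infinite version of the inflation used by Navascués and Wolfe (2020) for finite outcomes.

*Proof. Step 1: response vectors.* Let $\mathcal U$ be the node set of $G^*$. For a measured node $V$, let $\mathcal U_V$ consist of $V$ and the latent nodes of $G^*$ that reach it. Substituting the latent equations expresses $V$ as a function of $(\epsilon_U)_{U\in\mathcal U_V}$ and the discrete nodes that reach $V$. Let $R_V$ list the values of this function over all settings of those discrete nodes.

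The vector $R=(R_V)$ lies in a fixed compact metric space. Since proxies have no children, $Z$ and the records are obtained by selecting coordinates of $R$ according to finitely many discrete values. They are therefore continuous functions of $(R,\zeta)$.

Conversely, suppose that each $R_V$ is a function of $(\epsilon_U)_{U\in\mathcal U_V}$ for some independent variables $\epsilon_U$. Then $R$ arises from structural equations on $G^*$: let every latent node pass on its error and all its inputs. Since $\mathcal Z$ is closed, it suffices to show that the set of such laws of $R$ is weakly closed.

*Step 2: closedness.* Let such laws $\mu_k$ converge to $\mu$. For each $k$, take independent copies $\epsilon_{U,1},\epsilon_{U,2},\dots$ of every error. Define $R_i$ by using copy $i_U$ of error $U$. By compactness, a subsequence of these arrays converges in law. The limit array inherits three properties:

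1. It is invariant under separate permutations of each index.
2. $R_{i,V}=R_{i',V}$ almost surely whenever $i$ and $i'$ agree on $\mathcal U_V$.
3. The diagonal entries $R_{(j,\dots,j)}$ are independent with law $\mu$.

Represent the limit by (5). Given $\xi^\emptyset$, the diagonal entries are independent and identically distributed. By property 3 and the law of large numbers, their conditional law is $\mu$ almost surely. Fix a value of $\xi^\emptyset$ for which this holds and property 2 holds conditionally.

Take $i$ and $i'$ that agree exactly on $\mathcal U_V$. Property 2 says that $\Psi_V$ is almost surely unchanged when all $\xi^I$ with $I\not\subseteq\mathcal U_V$ are resampled. By Fubini's theorem, $\Psi_V$ is almost surely a function of $(\xi^I)_{I\subseteq\mathcal U_V}$ alone.

Assign each nonempty $I$ to one of its elements, and let $\epsilon_U$ collect the $\xi^I$ assigned to $U$. These new errors are independent. Each $\Psi_V$ is a function of $(\epsilon_U)_{U\in\mathcal U_V}$, and $\Psi$ has law $\mu$. ∎

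Compactness of $\Theta^*(\mathbf P)$ follows from Lemma 2.

For (i), apply Theorem 1 to a model of $G^*$ with record laws $\mathbf P$ and the given value of $\theta$. For intervals, apply this to the smallest and largest points of $\Theta^*(\mathbf P)$.

Let $\mathcal E$ be the event that every observed table is within $r_\omega$ of the true table. By Hoeffding's inequality and a union bound over subsets of entries, study $\omega$ violates this with probability at most $2^K\exp(-n_\omega r_\omega^2/2)$. By (1),

$$P(\mathcal E)\ge1-\alpha/\min_\omega n_\omega.$$

On $\mathcal E$, every model with record laws $\mathbf P$ is accepted. This proves (ii) and the first inclusion in (iii).

On $\mathcal E$, every accepted model has tables within $2r_\omega$ of the true ones. Suppose that, along a sequence of sample sizes, there are models with this property whose values of $\theta$ lie outside the $\delta$-neighborhood of $\Theta^*(\mathbf P)$. Since $r_\omega\to0$ and the cells shrink, their record laws converge weakly to $\mathbf P$. By Lemma 2 and continuity of $\theta$, a subsequence of these values converges to a point of $\Theta^*(\mathbf P)$. This is a contradiction. ∎

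### Proof of Theorem 3

In any model of $G^*$, the proxies of $S$ are unaffected by $X$. So (2) holds by the Fréchet inequalities conditional on $(S,X)$.

For sharpness, let $W$ denote the continuous descendants of $X$. Start from a model of $G$ producing $\mathbf P$. The record laws depend only on the laws of $(S,X,W_x,Y_x)$ and $(S,X,W_{x'},Y_{x'})$.

Given $(S,X)$, couple $Y_x$ and $Y_{x'}$ by any fixed mixture of the two Fréchet extremes. Then draw $W_x$ given $(S,X,Y_x)$ and $W_{x'}$ given $(S,X,Y_{x'})$ from their original conditional laws. This preserves $\mathbf P$ and attains every value in the bounds.

To realize this law in $G^*$, let the error of $U$ be the whole vector $(S,X,W_x,Y_x,W_{x'},Y_{x'})$. Let each latent node pass on its error and its inputs. Every measured node then receives the vector. Every descendant of $X$ also receives the actual value of $X$, because the only other discrete node is childless. Each measured node outputs the appropriate coordinate.

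If $X$ has no parents, the conditional laws above do not depend on $X$. In that case omit $X$ from the vector and generate it independently. ∎

### Proof of Theorem 4

Write $S$ for the measured proxy. In $G^*$, given the latent covariate, $X$ is independent of $(S,Y_x,Y_{x'})$ and satisfies overlap. Hence (4) holds. Conversely, any law satisfying (4) comes from a model of $G^*$ whose latent covariate is $(S,Y_x,Y_{x'})$. We may therefore optimize under (4) within each stratum.

Condition (4) says that, for each value of $(Y_x,Y_{x'})$, the exposed and unexposed masses are within a factor $\Lambda$ of each other. Put $z=P(x,y_{x'}|S)$. Summing over $Y_x$ gives

$$c/\Lambda\le z\le\Lambda c,\qquad d/\Lambda\le a+b-z\le\Lambda d.\tag{6}$$

Conversely, take any four exposed masses with $Y_x$-margins $(a,b)$ and $Y_{x'}$-margins $(z,a+b-z)$, where $z$ satisfies (6). Multiply those with $Y_{x'}=y$ by $c/z$ and the others by $d/(a+b-z)$, reading $0/0$ as $1$. This defines unexposed masses that satisfy (4) and reproduce the data.

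Thus $z$ ranges from $\max\{c/\Lambda,\,a+b-\Lambda d\}$ to $\min\{\Lambda c,\,a+b-d/\Lambda\}$. Given $z$, the mass $P(x,y,y'_{x'}|S)$ ranges over

$$[\max\{0,a-z\},\ \min\{a,a+b-z\}].$$

Under no-prevention it equals $a-z$, subject to $z\le a$. Substituting the extreme values of $z$ and integrating gives the stated endpoints. Mixtures give the values between them. ∎

### Proof of Corollary 1

Replacing all proxies by independent uniform noise leaves $Z$ unchanged and gives record laws with densities. By Theorem 1, the models of $G^*$, the models of $G$ and the regular models of $G$ therefore have the same set of laws of $Z$. This set is compact by Lemma 2, so $w$ is attained.

Take a pair attaining $w$ and replace its proxies by noise. The two data laws now coincide, so any estimator has mean absolute error at least $w/2$ under one of them. We may restrict the estimator to the bounded interval spanned by $\theta$. Theorem 1 then transfers the lower bound to regular models.

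For the upper bound, use the midpoint of the extremes of $\hat C_{\rm str}$ with $m=1$, and any fixed value if that set is empty. Any two accepted models have discrete laws within $2r_\omega$ of each other. By compactness, their values of $\theta$ differ by at most $w+o(1)$, uniformly. The true model is accepted with probability tending to one, also uniformly. ∎

### Proof of Theorem 5

(i) In $\mathcal B$, the entries of the discrete table are at least some constant $p_{\min}>0$. The identification formula is smooth on the compact convex set of tables with entries at least $p_{\min}$, and hence Lipschitz there. Report its range over those tables within $\ell_1$ distance $\sqrt{2(K\log2+\log(1/\alpha))/n}$ of the observed table, where $K$ is the number of entries. Coverage follows as in Theorem 2.

(ii) We construct two models of $G^*$ with the same record law and different effects, one of which is a model of $G$. The construction draws on the parity models of Shpitser and Pearl (2006) and the perturbations of the uniform law in Evans (2018).

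*Step 1: the model $M_0$.* Let $T$ consist of $Y$ and the nodes of $G$ that have a directed path to $Y$ avoiding $X$, so that $X\notin T$. For the hedge we have $F'\subseteq T$. We also have $X\in F$, since otherwise $F\subseteq T$ and maximality of the district would give $F=F'$.

Give every node a sign $s_V=\pm1$. For a discrete node, split its values into two classes whose sizes differ by at most one. For a continuous node, split the cube into two halves. The measured value is uniform on the part selected by $s_V$. Let $s_Y=1$ mean $Y=y$.

Let each node of $T\setminus\{Y\}$ choose one child in $T$. For $V\in T$, let $\chi_V$ be $s_V$ times the signs of the nodes that chose $V$, and put $\chi_A=\prod_{V\in A}\chi_V$. Then $\chi_T=s_Y$. Under uniform signs, the $\chi_V$ are independent and uniform, because they are a triangular transformation of the signs.

Put $\beta=1/8$. In $M_0$, the conditional probability of $s_V$ is $(1+\beta\chi_V)/2$ for $V\in T\setminus F'$, and $1/2$ otherwise. Then $M_0\in\mathcal B$. Since $F'$ is nonempty, $P(y_x)=1/2$ in $M_0$.

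*Step 2: hidden terms.* Fix a small $\gamma\in(0,1)$. Let the index $j$ range over a symbol $*$ and all subsets $A$ of $(F\setminus F')\cap T$. Define

$$F_*=F',\quad g_*=\gamma\chi_{F'};\qquad F_A=F,\quad g_A=-\gamma\beta^{|A|}\chi_{F'}\chi_A.$$

We claim that $g_j=\prod_{V\in F_j}g_{j,V}$, where $g_{j,V}$ is the product of $s_V$, signs of parents of $V$ in $G$ or $G_D$, and a constant of modulus at most $\gamma^{1/|F|}$.

For $j=*$, give $\chi_V$ to $V$. For $j=A$, give $\chi_V$ to each $V\in F'\cup A$. Each remaining $V\in F$ has a $G_D$-child in $F$. Give one factor $s_V$ to $V$ and another to that child, so that the two cancel. In both cases, split the modulus of the constant equally among the factors and give its sign to one of them. This proves the claim.

For each $j$, choose a bidirected spanning tree of $F_j$, with an independent uniform sign $u_{j,e}$ on each edge $e$. Give $s_V$ the conditional probability

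$$\frac12\Big\{1+\beta\chi_V1(V\in T\setminus F')+\sum_{j:\,V\in F_j}g_{j,V}\prod_{e\ni V}u_{j,e}\Big\}.\tag{7}$$

For small $\gamma$ this is positive. It sums to one over $s_V$.

*Step 3: the two laws.* Multiply (7) over all nodes, expand, and average over the $u_{j,e}$. If a term uses index $j$ at some but not all nodes of $F_j$, then some edge sign occurs exactly once, and the term vanishes. A surviving term uses at most one index, because every $F_j$ contains $F'$. Relative to uniform signs, the observational density is therefore

$$(1+\gamma\chi_{F'})\prod_{V\in T\setminus F'}(1+\beta\chi_V)-\gamma\chi_{F'}\sum_A\beta^{|A|}\chi_A\prod_{V\in T\setminus F}(1+\beta\chi_V)=\prod_{V\in T\setminus F'}(1+\beta\chi_V).$$

This is the density in $M_0$.

Under $do(x)$ the factor of $X$ is removed. Since $X\in F\setminus F'$, the terms with $j=A$ disappear and the term with $j=*$ remains. The density becomes $(1+\gamma\chi_{F'})\prod_{V\in T\setminus F'}(1+\beta\chi_V)$. Using $s_Y=\chi_T$, we obtain

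$$P(y_x)=\tfrac12+\delta_0,\qquad\delta_0=\tfrac12\gamma\beta^{|T\setminus F'|}>0.$$

*Step 4: realization with bounded densities.* Store each $u_{j,e}$ as a hidden sign at a non-discrete node that reaches both ends of $e$. Whenever a term of (7) needs a sign that is not held by a parent in $G$, relay that sign along a path with non-discrete interior. Each interior node stores the preceding sign multiplied by an independent random sign of mean $\rho>0$. Use a separate relay for every occurrence of a sign in every term.

Divide each term by the power of $\rho$ that its relays introduce. Each relay error affects only one term, and does so linearly. Averaging over these errors thus gives exactly (7).

The number of hidden signs does not depend on $\rho$ or $\gamma$. First choose $\rho$ so small that the hidden signs at each node have conditional density in $[3/4,5/4]$. Then choose $\gamma$ so small that the rescaled sum over $j$ in (7) has modulus at most $1/8$. Unequal class sizes at a discrete node contribute a factor in $[3/4,3/2]$. Hence all nodes of $G$ have conditional densities in $[1/2,2]$.

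We have built a finite model of $G^*$, with $J_V$ the half selected by $s_V$ and $H_V$ the hidden signs. It has the record law of $M_0$ and effect $1/2+\delta_0$. By Lemma 1, its data law is a limit of averages of data laws of models in $\mathcal B$ with that effect. Under $M_0$, an interval honest for $\mathcal B$ therefore contains each of $1/2$ and $1/2+\delta_0$ with probability at least $1-\alpha$. It contains both with probability at least $1-2\alpha$. ∎

## References

Aronow, P. M., Robins, J. M., Saarinen, T., Sävje, F. and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, **14**, 3487–3524.

Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: Theory and applications. *Journal of Econometrics*, **218**, 247–270.

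Dawid, P., Humphreys, M. and Musio, M. (2019). Bounding causes of effects with mediators. arXiv:1907.00399.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, **43**, 625–648.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, **46**, 2623–2656.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kuroki, M. and Cai, Z. (2006). Stratified analysis of "probabilities of causation". *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6861.

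Maclaren, O. J. and Nicholson, R. (2019). What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.

Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. *Econometrica*, **86**, 317–351.

Mueller, S., Li, A. and Pearl, J. (2021). Causes of effects: Learning individual responses from population data. arXiv:2104.13730.

Navascués, M. and Wolfe, E. (2020). The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference*, **8**, 70–91.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, **16**, 285–319.

Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, **18**, 910–926.

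Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, **48**, 1514–1538.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of the 21st National Conference on Artificial Intelligence*.

Shu, X., Lei, Z. and Li, A. (2026). General probabilities of causation with causal knowledge. arXiv:2608.12657.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, **101**, 1619–1637.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, **28**, 287–313.

Xie, Y. and Li, A. (2026). Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.
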